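# Uniform Operations under Keys: A Short Proof of Approximability

Claude

*Autonomous unpublished manuscript*

## Abstract

In operational consistent query answering (CQA), an inconsistent database is repaired by a random sequence of deletions, and a candidate answer is scored by the probability that it holds in the result. The main theorem of Calautti, Livshits, Pieris and Schneider (PODS 2022) concerns the case where each deletion is chosen uniformly among those available. It states that the score can be ♯P-hard to compute, but has a fully polynomial-time randomized approximation scheme for every fixed set of keys and every fixed conjunctive query. The difficult step is an inverse-polynomial lower bound on non-zero scores.

We prove such a bound by one induction on the size of the database. For a database $D$, a query with $m$ atoms, and at most $k$ keys per relation, the bound is $(2|D|)^{-km}$, and its exponent is optimal. The induction replaces a long comparison of repairing sequences, which has a gap in the arXiv version of their paper. It also covers functional dependencies when facts are deleted one at a time.

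## 1 Introduction

A database that violates its integrity constraints may still hold useful information. Consistent query answering (CQA), due to Arenas, Bertossi and Chomicki [1], extracts it by evaluating a query over all repairs of the database. Deciding whether an answer holds in every repair is coNP-hard already for primary keys and a fixed conjunctive query [7]. One can instead estimate the fraction of repairs in which it holds. For primary keys and conjunctive queries, this fraction has a fully polynomial-time randomized approximation scheme (FPRAS) in data complexity [2].

Calautti, Libkin and Pieris [3] proposed an *operational* approach, in which a repair is the outcome of a random process. Calautti, Livshits, Pieris and Schneider [4] then studied three uniform versions of this process. Their main result concerns *uniform operations*, where each step deletes one conflicting fact or one conflicting pair, and all such deletions are equally likely. It gives an FPRAS for arbitrary keys, and thus goes beyond primary keys [4, Theorem 7.1]. Their later work [6] treats the combined complexity of the other two versions, for primary keys.

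The algorithm in [4] is Monte Carlo sampling, so the work lies in showing that a non-zero probability is at least inverse polynomial. The argument given there rewrites each sequence that deletes a witness of the query into one that keeps it. It compares the probabilities of the two sequences step by step, using the Cauchy–Schwarz inequality, and bounds the number of preimages under the rewriting. This is done first for one atom and then for several.

The aim of this paper is to prove the theorem without comparing sequences. For fixed constraints and a fixed conjunctive query, we obtain the following.

1. For keys, a consistent set of facts survives the process with probability at least an explicit product (Lemma 4.4). The proof looks only at the first operation and treats any number of facts at once. The FPRAS follows.
2. The same induction gives the FPRAS for functional dependencies when only single facts are deleted [4, Theorem 7.5].
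3. The ♯P-hardness of exact computation, for a suitable primary key and query, follows directly from that of counting independent sets. The dichotomy for graph homomorphisms used in [4] is not needed.

Several ingredients come from [4]: the sampling scheme, the two-fact gadget in the hardness proof, and the observation that the facts violating one key with a given fact are pairwise in conflict. The closest earlier argument is the induction on the first operation in [4, Appendix D.4], which handles single-fact deletions by tracking the total number of conflicting facts. Bounding a probability by a weight that does not decrease on average is a standard submartingale technique. What we add is a weight that copes with the deletion of pairs.

All numbering and comparisons refer to the arXiv version of [4], whose argument for keys has a gap that we describe in Appendix B. There is also a journal version [5], whose proofs we have not been able to consult.

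## 2 Preliminaries

We write $[n]$ for $\{1,\dots,n\}$.

**Relational Databases.** A schema is a finite set of relation names. Each name $R$ has a tuple of attributes, whose set is $\mathsf{att}(R)$. A *fact* $R(c_1,\dots,c_n)$ assigns a constant to each attribute of $R$. A *database* $D$ is a finite set of facts, and $\mathsf{dom}(D)$ is the set of its constants.

**Functional Dependencies.** A *functional dependency* (FD) has the form $\phi = R: X\to Y$ with $X,Y\subseteq \mathsf{att}(R)$. Two facts *violate* $\phi$ if both are over $R$, they agree on $X$, and they differ somewhere on $Y$. The FD is a *key* if $X\cup Y=\mathsf{att}(R)$. Thus, any two distinct $R$-facts that agree on $X$ violate the key $R:X\to Y$. A set of *primary keys* has at most one key per relation name.

Given a set $\Sigma$ of FDs, a *conflict* is a pair of facts that violates some member of $\Sigma$. A database is *consistent* if it contains no conflict.

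**Conjunctive Queries.** A *conjunctive query* (CQ) $Q$ has the form $\mathrm{Ans}(\bar x)\ \text{:-}\ R_1(\bar y_1),\dots,R_m(\bar y_m)$. Here $m\ge1$, the $\bar y_j$ are tuples of variables and constants, and every variable of $\bar x$ occurs in some $\bar y_j$. We have $\bar c\in Q(D)$ if some map $h$ from variables to constants, extended by the identity on constants, satisfies $h(\bar x)=\bar c$ and
$$h(Q):=\{R_j(h(\bar y_j)) \mid j\in[m]\}\subseteq D .$$

## 3 Operational CQA

We describe the part of the framework of [3, 4] that the theorem needs. Fix a set $\Sigma$ of FDs.

**Operations.** An operation deletes a non-empty set $F$ of facts, and we identify it with $F$. It is *justified* in $D$ if $F$ is contained in a conflict of $D$. Let $\mathsf J(D)$ be the set of justified operations. An operation justified by several conflicts is counted once, and $\mathsf J(D)$ is empty exactly when $D$ is consistent.

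**Operational Repairs.** A *repairing sequence* applies operations one after another, each justified in the current database. It is *complete* if its result is consistent.

**Definition 3.1 (Uniform Operations).** The random database $\mathsf{Rep}(D)$ is obtained as follows. If $D$ is consistent, return $D$. Otherwise, choose $F\in\mathsf J(D)$ uniformly at random and return $\mathsf{Rep}(D\setminus F)$. ∎

The tree of all runs of this procedure is the Markov chain that the generator $M^{\mathsf{uo}}_\Sigma$ of [4] assigns to $D$. The generator $M^{\mathsf{uo},1}_\Sigma$ is obtained by keeping only the singletons in $\mathsf J(D)$.

**Example 3.2.** Let $R$ have attributes $(A,B)$ and keys $A\to B$ and $B\to A$. Let $D$ consist of $f=R(0,0)$, $g=R(0,1)$ and $g'=R(1,0)$. The justified operations are $\{f\}$, $\{g\}$, $\{g'\}$, $\{f,g\}$ and $\{f,g'\}$. Two of them keep $f$, and after either one, so does one of the three remaining operations. Hence $f\in\mathsf{Rep}(D)$ with probability $\frac25\cdot\frac13=\frac2{15}$. ∎

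**Operational CQA.** We work in data complexity, so $\Sigma$ and $Q(\bar x)$ are fixed.

> PROBLEM: $\mathsf{OCQA}(\Sigma,M^{\mathsf{uo}}_\Sigma,Q)$
>
> INPUT: A database $D$ and $\bar c\in\mathsf{dom}(D)^{|\bar x|}$.
>
> OUTPUT: $\mathsf P(D,\bar c):=\Pr[\bar c\in Q(\mathsf{Rep}(D))]$.

The problem for $M^{\mathsf{uo},1}_\Sigma$ is defined in the same way. An *FPRAS* is a randomized algorithm that also receives $\epsilon>0$ and $0<\delta<1$, and runs in time polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$, its output must be within $\epsilon\cdot\mathsf P(D,\bar c)$ of $\mathsf P(D,\bar c)$.

## 4 Uniform Operations

We now prove the main theorem of [4].

**Theorem 4.1** ([4, Theorem 7.1])**.**

1. *$\mathsf{OCQA}(\Sigma,M^{\mathsf{uo}}_\Sigma,Q)$ is ♯P-hard for some set $\Sigma$ of primary keys and some CQ $Q$.*
2. *$\mathsf{OCQA}(\Sigma,M^{\mathsf{uo}}_\Sigma,Q)$ has an FPRAS for every set $\Sigma$ of keys and every CQ $Q$.*

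As in [4], hardness is under polynomial-time Turing reductions, and queries may contain constants and self-joins. We use two outside results.

- Counting the independent sets of a graph is ♯P-hard [9].
- (Chernoff bound [8, Corollary 4.6].) If $\hat p$ is the average of $N$ independent 0/1 variables of mean $p>0$, and $0<\epsilon<1$, then $\Pr[|\hat p-p|\ge\epsilon p]\le 2e^{-\epsilon^2Np/3}$.

### Item (1)

Take a binary relation name $E$, and a ternary relation name $V$ with attributes $(A,B,C)$. Let $\Sigma=\{V:\{A,B\}\to C\}$, and let $Q$ be
$$\mathrm{Ans}()\ \text{:-}\ E(x,y),\,V(x,z,1),\,V(y,z',1).$$
Given a graph $G$ on $[n]$ and $t\in[n+1]$, let $D_t$ consist of the facts $E(u,v)$ for the edges $\{u,v\}$ of $G$, and the facts $V(u,j,0)$ and $V(u,j,1)$ for $u\in[n]$ and $j\in[t]$.

The conflicts of $D_t$ are $\ell=nt$ disjoint pairs, each of which is resolved by one of three operations. Every complete sequence therefore has probability $1/(3^\ell\ell!)$, and each of the $3^\ell$ results arises from $\ell!$ sequences. So the facts $V(u,j,1)$ survive independently, each with probability $1/3$.

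Let $S$ be the set of vertices $u$ for which some $V(u,j,1)$ survives. Each vertex is absent from $S$ independently with probability $q=(2/3)^t$, and $Q$ fails exactly when $S$ is independent in $G$. Hence
$$1-\mathsf P(D_t,())=q^n\,Z(1/q-1),\qquad\text{where}\quad Z(\lambda)=\sum_{U\text{ independent in }G}\lambda^{|U|}.$$
Oracle calls for $t\in[n+1]$ give the values of $Z$ at $n+1$ distinct rationals of polynomial bit length. Since $Z$ has degree at most $n$, interpolation (in the manner of Valiant [10]) yields $Z(1)$ in polynomial time. This is the number of independent sets of $G$. ∎

### Item (2)

Following [4], we combine an efficient sampler with a lower bound on the target probability.

**Lemma 4.2.** *For a fixed set $\Sigma$ of FDs, $\mathsf{Rep}(D)$ can be sampled in polynomial time using at most $|D|$ uniform choices.*

*Proof.* Every step of Definition 3.1 deletes a fact, and the justified operations can be listed by inspecting all pairs of facts. ∎

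**Proposition 4.3.** *Let $\Sigma$ be a set of keys with at most $k$ keys per relation name, and let $Q$ be a CQ with $m$ atoms. If $\mathsf P(D,\bar c)>0$, then*
$$\mathsf P(D,\bar c)\ \ge\ (2|D|)^{-km}.$$

We derive this from a statement that does not mention queries. Fix a consistent set $H$ of facts. For a database $D\supseteq H$ and an index $i=(f,\phi)\in H\times\Sigma$, let
$$B_i(D)=\{g\in D\mid f\text{ and }g\text{ violate }\phi\}.$$
Define the survival probability and the *weight* by
$$p(D)=\Pr[H\subseteq\mathsf{Rep}(D)],\qquad w(D)=\prod_{i\in H\times\Sigma}\frac1{2|B_i(D)|+1}.$$
In Example 3.2 with $H=\{f\}$, these are $2/15$ and $1/9$.

**Lemma 4.4.** *If $\Sigma$ is a set of keys and $H$ is consistent, then $p(D)\ge w(D)$ for every database $D\supseteq H$.*

The idea is that a set $B_i(D)$ of size $b$ accounts for $b+1$ operations that damage $H$. It also supplies about $b^2/2$ harmless operations, each of which raises the weight by a fraction of about $2/b$. These gains pay for the damage.

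*Proof.* We use induction on $|D|$. If $D$ is consistent, then $p(D)=w(D)=1$.

Otherwise, split $\mathsf J(D)$ into the set $\mathsf{Good}$ of operations disjoint from $H$ and the set $\mathsf{Bad}$ of the others. Write $B_i=B_i(D)$, $b_i=|B_i|$ and $I=\{i\mid b_i\ge1\}$. For $F\in\mathsf{Good}$ and $i\in I$, put
$$x_i(F)=\frac{2|F\cap B_i|}{2b_i+1-2|F\cap B_i|}\ \ge 0 .$$
The induction hypothesis gives
$$p(D\setminus F)\ \ge\ w(D\setminus F)\ =\ w(D)\prod_{i\in I}\bigl(1+x_i(F)\bigr)\ \ge\ w(D)\Bigl(1+\sum_{i\in I}x_i(F)\Bigr).$$
The first operation is uniform in $\mathsf J(D)$, so summing over $F\in\mathsf{Good}$ yields
$$p(D)\ \ge\ w(D)\cdot\frac{|\mathsf{Good}|+\sum_{i\in I}\gamma_i}{|\mathsf{Good}|+|\mathsf{Bad}|},\qquad\text{where}\quad \gamma_i=\sum_{F\in\mathsf{Good}}x_i(F). \tag{1}$$
It now suffices to show that $|\mathsf{Bad}|\le\sum_{i\in I}(b_i+1)$, and that $\gamma_i\ge b_i+1$ for each $i\in I$.

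A bad operation contains some $f\in H$ and lies inside a conflict of $D$. It is therefore $\{f\}$ or $\{f,g\}$, where $g\in B_i$ for some $i=(f,\phi)\in I$. This gives the first inequality.

For the second, fix $i=(f,\phi)\in I$ and let $b=b_i$. The set $B_i$ is disjoint from $H$, because $H$ is consistent. It supplies two kinds of good operations.

- Each of its $b$ facts is in conflict with $f$. Deleting one of them is a good operation with $x_i=2/(2b-1)$.
- Any two of its facts agree with $f$, and hence with each other, on the left-hand side of $\phi$. Since $\phi$ is a key, they form a conflict. Deleting one of these $\binom b2$ pairs is a good operation with $x_i=4/(2b-3)$.

If $b=1$, the first kind gives $\gamma_i\ge2=b+1$. If $b\ge2$, then
$$\gamma_i\ \ge\ \frac{2b}{2b-1}+b\cdot\frac{2b-2}{2b-3}\ \ge\ 1+b. \qquad ∎$$

The sets $B_i$ may overlap or coincide. An operation that meets several of them raises several factors of the weight, so it is rightly counted in several of the sums $\gamma_i$.

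*Proof of Proposition 4.3.* If $\mathsf P(D,\bar c)>0$, then $\bar c\in Q(D')$ for some consistent $D'\subseteq D$. Let $h$ witness this, and put $H=h(Q)$. Then $H$ is consistent, $|H|\le m$, and $\bar c$ is an answer over every database containing $H$. By Lemma 4.4,
$$\mathsf P(D,\bar c)\ge p(D)\ge w(D).$$
At most $km$ indices $i$ have $B_i(D)\neq\emptyset$, and each such set has at most $|D|-1$ elements. Hence $w(D)\ge(2|D|)^{-km}$. ∎

The exponent $km$ cannot be improved; see Appendix A.

**Building the FPRAS.** If $D$ is empty, output 0. Otherwise, assume without loss of generality that $\epsilon<1$, and draw
$$N=\bigl\lceil 3\,\epsilon^{-2}\,(2|D|)^{km}\ln(4/\delta)\bigr\rceil$$
independent samples of $\mathsf{Rep}(D)$. Output the fraction of samples over which $\bar c$ is an answer to $Q$. Since $\Sigma$ and $Q$ are fixed, this takes polynomial time by Lemma 4.2.

If $\mathsf P(D,\bar c)=0$, the output is 0. Otherwise, by Proposition 4.3 and the Chernoff bound, the relative error exceeds $\epsilon$ with probability at most $\delta/2$.

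If only fair coins are available, make each uniform choice by rejection sampling, and output 0 if some choice fails $\lceil\log_2(2N|D|/\delta)\rceil$ times. An attempt fails with probability at most $1/2$, and there are at most $N|D|$ choices. This adds at most $\delta/2$ to the error probability, and Theorem 4.1 follows. ∎

### An FPRAS for FDs

Keys were used only to justify the deletion of pairs inside $B_i$. When pairs are never deleted, that step is not needed.

**Theorem 4.5** ([4, Theorem 7.5])**.** *$\mathsf{OCQA}(\Sigma,M^{\mathsf{uo},1}_\Sigma,Q)$ has an FPRAS for every set $\Sigma$ of FDs and every CQ $Q$.*

*Proof.* Repeat the proof of Lemma 4.4 with singleton operations only. Inequality (1) holds as before. Every bad operation is now $\{f\}$ for some $(f,\phi)\in I$, so $|\mathsf{Bad}|\le|I|$. The singletons inside $B_i$ give $\gamma_i\ge 2b_i/(2b_i-1)\ge1$ for each $i\in I$. Hence $p(D)\ge w(D)$ again. The proof of Proposition 4.3 and the construction of the FPRAS then apply unchanged, with $k$ bounding the number of FDs per relation name. ∎

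The proof of this theorem in [4] is also short, and its lower bound has an exponent independent of $k$. We include the theorem to show that one argument covers both results.

## 5 Future Work

Our argument does not settle the case of arbitrary FDs with pair deletions, which is left open in [4]. Non-zero probabilities can then be exponentially small [4, Appendix D.3], so plain sampling does not suffice. For keys, Appendix A shows that plain sampling may need on the order of $|D|^{km}$ samples. It would be interesting to know whether another estimator achieves a running time whose exponent does not depend on $k$.

## A Optimality of the Exponent

The proofs of Section 4 do not depend on either appendix.

**Proposition A.1.** *For all $k,m\ge1$, there are a set of keys with $k$ keys per relation name, a CQ with $m$ atoms, and arbitrarily large databases $D$ with $0<\mathsf P(D,())=O(|D|^{-km})$.*

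*Proof.* Take relation names $R_1,\dots,R_m$ of arity $k+1$. In each of them, let each of the first $k$ attributes be the left-hand side of a key. Let $H=\{R_r(0,\dots,0)\mid r\in[m]\}$, and let $Q$ be the Boolean CQ whose atoms are the facts of $H$.

To build $D$, start from $H$. For each $r\in[m]$ and $j\in[k]$, add $b$ facts over $R_r$ with 0 in position $j$ and fresh constants elsewhere. Then $|D|=m(kb+1)$, and $\mathsf P(D,())=p(D)$ is positive by Lemma 4.4.

For $H\subseteq D'\subseteq D$, write $b_i=|B_i(D')|$. We show by induction on $|D'|$ that
$$p(D')\ \le\ u(D'):=\prod_i\frac{2}{b_i+2}.$$
Both sides equal 1 if $D'$ is consistent. Otherwise, the sets $B_i(D')$ are disjoint, and the good operations are exactly the singletons and pairs inside one of them. For $b_i\ge1$, the relative increases of $u$ under the operations inside $B_i(D')$ sum to
$$\frac{b_i}{b_i+1}+\binom{b_i}2\frac2{b_i}\ \le\ b_i .$$
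Counting the bad pairs gives $|\mathsf{Bad}|\ge\sum_i b_i$. Therefore
$$p(D')\ \le\ \frac{\sum_{F\in\mathsf{Good}}u(D'\setminus F)}{|\mathsf{Good}|+|\mathsf{Bad}|}\ \le\ u(D')\cdot\frac{|\mathsf{Good}|+\sum_i b_i}{|\mathsf{Good}|+|\mathsf{Bad}|}\ \le\ u(D').$$
In particular, $p(D)\le(2/(b+2))^{km}=O(|D|^{-km})$. ∎

## B The Comparison of Sequences

Write $\pi(s)$ for the probability of a complete repairing sequence $s$. The proof of Lemma 7.4 in the arXiv version of [4] (Appendix D.2 there) maps a sequence $s$ that deletes a fact $f$ to a sequence $s'$ that keeps it. The map omits the deletion of $f$ and appends deletions of the remaining facts in conflict with $f$. The proof asserts that $\pi(s)/\pi(s')$ is polynomially bounded.

In the course of that calculation, a product $\prod_{j=1}^{\ell}(1+5k/\lfloor\sqrt j\rfloor)$ is bounded above by the product in which each value of $\lfloor\sqrt j\rfloor$ occurs only once. This drops factors greater than 1. The following example shows that the asserted bound fails for this map, even with one primary key.

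Call a maximal set of facts with the same key value a *block*. For $b\ge2$, let $D$ consist of a block $\{f,g_1,\dots,g_b\}$ and $b^2$ blocks of size two. Let $s$ delete $f$, then one fact from each small block, and then $g_1,\dots,g_{b-1}$ one at a time. The sequence $s'$ omits the first step and ends by deleting $g_b$.

The first step of $s$ has $\binom{b+2}2+3b^2\le5b^2$ options. When $j\ge1$ small blocks remain unresolved, $s$ has $\binom{b+1}2+3j\le4b^2$ options, and $s'$ has $b+1$ more. Every later step of $s$ is at least as likely as the matching step of $s'$. Since $|D|=2b^2+b+1$,
$$\frac{\pi(s)}{\pi(s')}\ \ge\ \frac1{5b^2}\Bigl(1+\frac1{4b}\Bigr)^{b^2}\ =\ e^{\Omega(\sqrt{|D|})}.$$

The example concerns only this map. The lower bound it was meant to establish [4, Proposition 7.3] is true, by Proposition 4.3.
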